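\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bR}{\mathbf R}
\newcommand{\bY}{\mathbf Y}

\title{A short proof that outcome feedback has no minimax value under cost-preserving symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Bernoulli mean is to be estimated under a hard budget, through channels with known costs and unknown response probabilities. \citet{tao2026} proved that, under a cost-preserving symmetry, allowing the allocation to depend on the observed outcomes does not lower the minimax risk, and he identified the value and an optimal rule. His proof uses a Bellman recursion for the lower bound and differentiates Bayes risks for the upper bound. We give a self-contained proof of the whole theorem that needs neither step. For each fixed value of the mean, the outcomes act on the allocation only as a random seed. Together with the formula for the variance of a Beta law, this gives the lower bound in one line. The same inequality, applied to the candidate rules themselves, then produces the optimal rule. The argument also covers an additional constraint on expected cost.
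\end{abstract}

\section{Introduction}
Why should a sampler gain nothing from looking at the answers it has collected? Suppose that several channels give access to the same Bernoulli$(p)$ population, that each responds with an unknown probability, and that every attempt is charged to a finite budget. A design may be fixed in advance, may react to which attempts succeeded, or may react to the outcomes as well. The main theorem of \citet[Theorem~4.1]{tao2026} says that the last two classes have the same minimax squared-error risk whenever the possible response vectors form one orbit of a cost-preserving permutation group. It also computes the minimax risks of all three classes and describes rules attaining them.

There are two difficulties. When allocation depends on outcomes, the law of the number $N$ of responses can depend on $p$, so the theory of ancillary sample sizes does not apply. In addition, the best design may change with the prior, so the Bayes rules need not form a continuous family in which to look for one of constant risk. We resolve both with a single inequality.
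\begin{enumerate}
\item \emph{A lower bound by conditioning} (Proposition~\ref{prop:bayes}). Under a $\Beta(\alpha,\alpha)$ prior, the expected posterior variance of any design is $\E[p(1-p)/(N+2\alpha)]$. Given $p$, the count $N$ is distributed as under a mixture of designs that ignore outcomes. The mixing weights depend on $p$, but no mixture beats its best component.
\item \emph{The optimal rule from the lower bound} (Theorem~\ref{thm:orbit}). Every candidate rule has a risk that is affine in $p(1-p)$. The candidates must obey the lower bound too, and this forces opposite signs on the coefficient of $p(1-p)$ on the two sides of the best $\alpha$. Mixing two limiting candidates cancels the coefficient.
\item \emph{Expected budgets} (Corollary~\ref{cor:expected}). The same proof works when the expected cost is constrained as well.
\end{enumerate}
The proof uses the first two moments of the Beta and binomial laws, averaging over a finite group, and continuity. It contains no induction and no differentiation, and it invokes no minimax theorem.

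Section~\ref{sec:model} describes the experiment, Section~\ref{sec:bayes} proves the inequality, and Section~\ref{sec:orbit} deduces the theorem. The extension in Section~\ref{sec:expected} and the discussion in Section~\ref{sec:discussion} are not needed for the proof.

\subsection{Relation to existing work}
Theorem~\ref{thm:orbit} is due to \citet{tao2026}, whose proof is the only earlier one we know. We keep his priors and estimators, his symmetrization, and his idea of mixing two optimal trees whose risks curve in opposite directions. We replace the two steps that carry his argument. The first is his Proposition~3.1, a backward induction over response histories and remaining budgets, which tracks the posterior of the response probabilities and shows that the value function factorizes. The second is his slope-balancing step. It relates the derivative of each tree's Bayes risk to the gap between its endpoint and center risks, extends this identity to $\alpha=0$, and analyzes the one-sided derivatives of the minimum over trees.

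The devices we use instead are classical in other settings. Fixing the observed values to turn adaptive information into nonadaptive information is a basic argument of information-based complexity \citep{ww1984,kadane1988}. We fix only the outcomes and leave the adaptation to responses intact. Under a conjugate prior \citep{dy1979}, writing the Bayes risk as the expectation of the sampling variance divided by the total sample size is a standard step in the asymptotic theory of Bayesian sequential estimation and allocation; see \citet{woodroofe1981} and \citet{wh1990}. Here the two devices combine to give an exact finite-budget bound. Our sign argument is a form of the familiar fact that a Bayes rule supplies a supporting line to the minimum Bayes risk.

For a fixed sample size $n$, the constant-risk estimator, with $\alpha=\sqrt n/2$, goes back to \citet{hl1950}. Ancillary random sample sizes are treated by \citet{he1990}. None of the results cited in this subsection is assumed below.

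\section{The experiment and its information classes}\label{sec:model}
There are $H$ channels with known costs $c_h>0$, and a known budget $0\le B<\infty$, so at most $T=\lfloor B/\min_hc_h\rfloor$ contacts are possible. The unknown parameter is $(p,\rho)\in[0,1]\times\Gamma$, where $\Gamma\subseteq[0,1]^H$ is a known nonempty Borel set. Whatever happened earlier, a contact to channel $h$ costs $c_h$ and yields
\begin{equation}\label{eq:contact}
 \text{no response, outcome $0$, outcome $1$}
 \quad\text{with probabilities}\quad
 1-\rho_h,\ \ \rho_h(1-p),\ \ \rho_hp .
\end{equation}
At each step a policy either stops or selects a channel that it can still afford. It may use an independent seed $U$ whose law is free of the parameter. A \emph{static} policy uses only $U$, a \emph{response-only} policy also uses the past channels and response indicators, and a \emph{full} policy also uses the past outcomes. A \emph{rule} is a policy together with an estimate $d$. In every class, $d$ may be any function of the data $\mathcal D$, which consist of $U$ and the entire observed history. All maps are assumed measurable. Write $V_S,V_R,V_F$ for the value of
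\[
 \inf_{\text{rules}}\ \sup_{p,\rho}\ \E_{p,\rho}(d-p)^2
\]
in the three classes. Since the classes are nested, $V_F\le V_R\le V_S$.

A \emph{tree} is a deterministic response-only policy. The trees form a finite set $\mathcal T_R$, and the static ones form a subset $\mathcal T_S$. Let $N$ be the final number of responses and $X$ the number of outcomes equal to $1$.

We draw all randomness in advance. Given $(p,\rho)$, take independent variables $U$, $R_{i,h}\sim\mathrm{Bernoulli}(\rho_h)$ and $Y_j\sim\mathrm{Bernoulli}(p)$, for $1\le i,j\le T$ and $1\le h\le H$. Put $\bR=(R_{i,h})$ and $\bY=(Y_j)$. If the $i$th contact goes to channel $h$, it responds when $R_{i,h}=1$, and the $j$th response has outcome $Y_j$. Each contact reads only variables not read before, so this construction realizes \eqref{eq:contact}, with $X=Y_1+\dots+Y_N$.

\begin{lemma}[Outcomes as a seed]\label{lem:seed}
A full policy makes the same contacts as a random tree in $\mathcal T_R$ that is a function of $(U,\bY)$ alone. For a static policy this tree lies in $\mathcal T_S$.
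\end{lemma}
\begin{proof}
Fix $U$ and $\bY$. The outcomes seen after $j$ responses are then the constants $Y_1,\dots,Y_j$, so each decision is a function of the past channels and response indicators. This defines a tree. Its paths are paths of the policy, so it respects the budget. For a static policy, $U$ already determines every decision.
\end{proof}

Let $\lambda_\pi(p)$ be the probability that this random tree equals $\pi$. It does not depend on $\rho$.

\section{A Bayes lower bound by conditioning}\label{sec:bayes}
Let $\nu$ be any prior on $\Gamma$. Put $\mu_\alpha=\Beta(\alpha,\alpha)$ for $\alpha>0$, and let $\mu_0$ be uniform on $\{0,1\}$. For $\alpha\ge0$ define
\[
 m_\alpha=\int p(1-p)\,\mu_\alpha(dp)=\frac{\alpha}{2(2\alpha+1)},
 \qquad
 b_\alpha(n)=\frac{m_\alpha}{n+2\alpha},
\]
with the limiting value $b_0(0)=1/4$. Note that $m_\alpha$ is strictly increasing. Writing $\E_\nu^\pi$ for expectation when the tree $\pi$ is run with $\rho\sim\nu$, set
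\[
 f_\pi(\alpha)=\E_\nu^\pi b_\alpha(N),
 \qquad
 F_C(\alpha)=\min_{\pi\in\mathcal T_C}f_\pi(\alpha)\quad(C=R,S).
\]
These functions are continuous on $[0,\infty)$. A tree attaining the minimum is called \emph{active} at $\alpha$.

\begin{proposition}[Bayes lower bound]\label{prop:bayes}
Let $\alpha\ge0$. Under the prior $\mu_\alpha\times\nu$, every full rule has Bayes risk at least $F_R(\alpha)$, and every static rule has Bayes risk at least $F_S(\alpha)$.
\end{proposition}
\begin{proof}
Take $C=R$ for a full rule and $C=S$ for a static one. Under a product prior, $(p,U,\bY)$ is independent of $(\rho,\bR)$. Lemma~\ref{lem:seed} therefore gives
\begin{equation}\label{eq:mix}
 \E[b_\alpha(N)\mid p]=\sum_{\pi\in\mathcal T_C}\lambda_\pi(p)f_\pi(\alpha)\ge F_C(\alpha).
\end{equation}
Given $U$, the probability of the observed history is a product of terms from \eqref{eq:contact}, namely $p^X(1-p)^{N-X}$ times a factor free of $p$. Hence the posterior of $p$ is proportional to $p^X(1-p)^{N-X}\mu_\alpha(dp)$.

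For $\alpha>0$ this posterior is $\Beta(u,v)$ with $u+v=N+2\alpha$. Under $\Beta(u,v)$ the mean of $p(1-p)$ is $uv/[(u+v)(u+v+1)]$, and the variance of $p$ is that number divided by $u+v$. Thus
\begin{equation}\label{eq:chain}
 \E(d-p)^2\ \ge\ \E\Var(p\mid\mathcal D)
 \ =\ \E\,\frac{p(1-p)}{N+2\alpha}
 \ =\ \E\Bigl[\frac{p(1-p)}{m_\alpha}\,b_\alpha(N)\Bigr]
 \ \ge\ F_C(\alpha),
\end{equation}
where the last step conditions on $p$ and uses \eqref{eq:mix}.

For $\alpha=0$ the posterior on $\{N=0\}$ is $\mu_0$, which has variance $1/4$. So $\Var(p\mid\mathcal D)\ge b_0(N)$, and \eqref{eq:mix} again gives the bound.
\end{proof}

\section{The minimax saddle under symmetry}\label{sec:orbit}
Suppose that $\mathsf G$ is a group of permutations of the channels, acting on response vectors by $(g\rho)_h=\rho_{g^{-1}h}$, and that
\begin{equation}\label{eq:orbit}
 c_{gh}=c_h\ \text{ for all } g\in\mathsf G \text{ and all } h,
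 \qquad \Gamma=\{g\rho^0:g\in\mathsf G\}\ \text{ for some }\rho^0 .
\end{equation}
From now on $\nu$ is uniform on $\Gamma$. To \emph{symmetrize} a tree, draw $g\in\mathsf G$ uniformly before sampling and contact $gh$ whenever the tree asks for $h$. This preserves costs and keeps a static tree static. At any $\rho\in\Gamma$ the tree now faces the response vector $g^{-1}\rho$, whose law is $\nu$. The estimators we use are $q_\alpha(N,X)$, where
\[
 q_\alpha(n,s)=\frac{s+\alpha}{n+2\alpha}\quad(n\ge1),\qquad q_\alpha(0,0)=\frac12 .
\]

\begin{theorem}[Tao's single-orbit saddle]\label{thm:orbit}
Assume \eqref{eq:orbit}. Then $F_R$ and $F_S$ attain their maxima on $[0,\infty)$, and
\[
 V_F=V_R=\max_{\alpha\ge0}F_R(\alpha),\qquad V_S=\max_{\alpha\ge0}F_S(\alpha).
\]
Let $C\in\{R,S\}$ and let $\alpha_*$ be any maximizer of $F_C$. The prior $\mu_{\alpha_*}\times\nu$ is least favourable, for $C=R$ also in the full class, and $V_C$ is attained as follows.
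\begin{enumerate}
\item[(i)] If $\alpha_*>0$, some mixture of at most two symmetrized trees active at $\alpha_*$, with the estimator $q_{\alpha_*}$, has risk $V_C$ at every $(p,\rho)$.
\item[(ii)] If $\alpha_*=0$, some symmetrized tree active at $0$, with the estimator $q_0$, has worst risk $V_C$, and its risk at $p=0,1$ is at least its risk at $p=1/2$.
\end{enumerate}
\end{theorem}

\paragraph{Idea of the proof}
Plot risk against $p(1-p)$. The rule designed for $\mu_\alpha$ appears as a line through the point $(m_\alpha,F_C(\alpha))$. By Proposition~\ref{prop:bayes}, this line passes on or above the highest such point, $(m_{\alpha_*},F_C(\alpha_*))$. So it is nondecreasing when $\alpha<\alpha_*$ and nonincreasing when $\alpha>\alpha_*$. A suitable average of the limits from the two sides is horizontal.

\begin{proof}
Write $F=F_C$. This function is continuous and positive for $\alpha>0$, and $F(\alpha)\le b_\alpha(0)=1/[4(2\alpha+1)]\to0$ as $\alpha\to\infty$. It therefore has a maximizer. Let $\alpha_*$ be any one.

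Under a symmetrized tree $\pi$, the count $N$ is independent of $\bY$. Given $N=n$, the variable $X$ is thus binomial, and the mean squared error of $q_\alpha$ is
\[
 \frac{np(1-p)+\alpha^2[1-4p(1-p)]}{(n+2\alpha)^2}\quad(n\ge1),
 \qquad
 \frac{1-4p(1-p)}4\quad(n=0).
\]
Each expression is affine in $p(1-p)$, with coefficients continuous in $\alpha\ge0$. Each equals $b_\alpha(n)$ when $p(1-p)=m_\alpha$, because $1-4m_\alpha=1/(2\alpha+1)$ and hence $\alpha^2(1-4m_\alpha)=2\alpha m_\alpha$. Averaging over $N$, the risk at every $\rho\in\Gamma$ has the form
\begin{equation}\label{eq:line}
 f_\pi(\alpha)+k_\pi(\alpha)\,[\,p(1-p)-m_\alpha\,],
 \qquad k_\pi\text{ continuous on }[0,\infty).
\end{equation}

Let $\pi\in\mathcal T_C$ be active at $\alpha$. Apply Proposition~\ref{prop:bayes}, with the prior $\mu_{\alpha_*}\times\nu$, to the rule whose risk is \eqref{eq:line}:
\begin{equation}\label{eq:sign}
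 F(\alpha)+k_\pi(\alpha)\,(m_{\alpha_*}-m_\alpha)\ \ge\ F(\alpha_*)\ \ge\ F(\alpha).
\end{equation}
Hence $k_\pi(\alpha)\le0$ if $\alpha>\alpha_*$, and $k_\pi(\alpha)\ge0$ if $\alpha<\alpha_*$. Since $\mathcal T_C$ is finite, one tree $\pi_-$ is active along a sequence $\alpha\downarrow\alpha_*$. By continuity it is active at $\alpha_*$, and $k_{\pi_-}(\alpha_*)\le0$.

If $\alpha_*=0$, the risk \eqref{eq:line} of $\pi_-$ with $q_0$ is $F(0)+k_{\pi_-}(0)\,p(1-p)$. Its maximum is $F(0)$, reached at $p=0,1$. If $\alpha_*>0$, a sequence $\alpha\uparrow\alpha_*$ likewise gives a tree $\pi_+$ active at $\alpha_*$ with $k_{\pi_+}(\alpha_*)\ge0$. Choose between the symmetrized $\pi_-$ and $\pi_+$ before sampling, with probabilities that give $k_\pi(\alpha_*)$ mean zero. By \eqref{eq:line}, the risk with $q_{\alpha_*}$ is identically $F(\alpha_*)$.

In both cases $V_C\le F(\alpha_*)$. A worst risk is at least a Bayes risk, so Proposition~\ref{prop:bayes} at $\alpha_*$ gives $V_S\ge F(\alpha_*)$ when $C=S$, and $V_R\ge V_F\ge F(\alpha_*)$ when $C=R$. The bounds agree, which also shows that $\mu_{\alpha_*}\times\nu$ is least favourable.
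\end{proof}

\begin{remark}
\citet[Remark~4.2]{tao2026} illustrates the failure of ancillarity with a policy that repeats its first contact after the outcome $1$ and stops otherwise. In Lemma~\ref{lem:seed}, once the first channel is drawn, this policy is the tree ``repeat after a response'' with probability $p$ and the tree ``stop after one contact'' with probability $1-p$. The dependence of $N$ on $p$ is confined to the weights in \eqref{eq:mix}, and that inequality holds for any weights.
\end{remark}

\section{An additional constraint on expected cost}\label{sec:expected}
Expected budgets are among the variants left aside in the discussion of \citet{tao2026}. They couple different histories, so a history-by-history optimization does not apply directly, but conditioning on $p$ does. Let $K$ be the total cost and let $B'\ge0$. Keep the finite hard budget $B$, which may be arbitrarily large, and require in all three classes that
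\begin{equation}\label{eq:expected}
 \E_{p,\rho}K\le B'\qquad\text{for all }(p,\rho).
\end{equation}
Let $\Lambda_C$ be the polytope of probability vectors $\lambda$ on $\mathcal T_C$ with $\sum_\pi\lambda_\pi\E_\nu^\pi K\le B'$. It is nonempty because a tree may stop at once. Let $\mathcal T_C'$ be its finite set of vertices, regarded as randomized trees, with $f_\lambda=\sum_\pi\lambda_\pi f_\pi$.

\begin{corollary}\label{cor:expected}
Under \eqref{eq:orbit}, Theorem~\ref{thm:orbit} holds for the classes constrained by \eqref{eq:expected}, with $\mathcal T_C'$ in place of $\mathcal T_C$. In particular, $V_F=V_R$.
\end{corollary}
\begin{proof}
Averaging \eqref{eq:expected} over $\rho\sim\nu$ shows that $(\lambda_\pi(p))_\pi\in\Lambda_C$ for every $p$. A linear function on a polytope is minimized at a vertex, so \eqref{eq:mix} holds with the new $F_C$, and Proposition~\ref{prop:bayes} follows as before. A symmetrized vertex satisfies \eqref{eq:expected}, as does any mixture of symmetrized vertices, and by linearity its risk has the form \eqref{eq:line}. The proof of Theorem~\ref{thm:orbit} now applies to the finite set $\mathcal T_C'$.
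\end{proof}

\section{Discussion}\label{sec:discussion}
The order of the steps in \eqref{eq:chain} matters. The random tree of Lemma~\ref{lem:seed} is not independent of the outcomes, so the lemma does not replace a full rule by a response-only rule with the same risk. It controls only functions of the channels and responses, such as $N$ and $K$. The variance identity first removes $X$ from the Bayes risk, and after that such control is enough.

Section~\ref{sec:bayes} uses no symmetry. With the prior $\Beta(\alpha,\beta)\times\nu$, the same chain bounds the Bayes risk below by
\[
 \E[p(1-p)]\cdot\min_{\pi\in\mathcal T_R}\E_\nu^\pi\frac1{N+\alpha+\beta},
\]
with equality for a minimizing tree and the posterior mean. This recovers the general Bayes reduction of \citet[Proposition~3.1]{tao2026}. Prior independence of $p$ and $\rho$ is essential, as the correlated prior of his Proposition~7.1 shows. Symmetry enters only to make \eqref{eq:line} the same at every $\rho$. Our argument does not address his separate unequal-cost example, in which no product prior is least favourable.

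\section*{Statement on the use of AI tools}
This paper was written by Claude, an AI system. No proof relies on machine computation.

\end{document}
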